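# Sharp long-time error bounds for history-dependent variational inequalities with completely positive memory, and a characterization of polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the constants in gap function error bounds, taken uniformly over all loads, grow with the time horizon $T$ for a class of history-dependent variational inequalities. The problems are posed in a separable Hilbert space. They involve a strongly monotone Lipschitz operator, a convolution with a scalar completely positive kernel $k$, and the indicator function or the support function of a closed convex set $P$. Suppose that $K(T)=\int_0^Tk\,dt$ tends to infinity. Unless $P$ is affine, the best constant has exact order $\sqrt{K(T)}$ for the regularized gap function and exact order $K(T)$ for the $\mathcal D$-gap function. For the residual of the associated inclusion we prove a dichotomy. If $P$ is polyhedral, the best constant is bounded independently of $T$ and $k$. For every other $P$, it is $O(\sqrt{K(T)})$ and attains this order along a sequence of horizons. As a consequence, the play operator of a closed convex set is Lipschitz in the uniform norm if and only if the set is polyhedral.

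**Mathematics Subject Classification (2020).** 47J20, 49J40, 49K40, 45D05, 47J40

**Keywords.** history-dependent operator, gap function, error bound, polyhedral set, play operator

## 1. Introduction

In 1952, Hoffman [12] showed that the distance to the solution set of a system of linear inequalities is bounded by a multiple of the residual. For variational inequalities, the role of the residual is usually played by a gap function. Fukushima [9] introduced the regularized gap function, and Peng [18] and Yamashita–Taji–Fukushima [23] used the difference of two such functions, the $\mathcal D$-gap function, to obtain unconstrained reformulations. Both functions give global error bounds for strongly monotone Lipschitz problems. Hung–Tam [13] applied such bounds to static frictional contact.

Contact problems for materials with memory lead to variational inequalities with history-dependent operators; see Sofonea–Matei [22]. Error bounds for them were obtained by Cen–Nguyen–Zeng [5] with regularized gap functions and by Chen–Tam [6] with $\mathcal D$-gap functions. The bounds in [6, Theorems 3.10 and 3.11] come from Gronwall's inequality. They have the same form for both gap functions, and their constants grow exponentially with the horizon. This cannot be avoided for arbitrary Lipschitz memory, as the equation $z(s)-\int_0^sz\,dt=f$ shows. Viscoelastic memory, however, is dissipative, and for linear problems without constraints Shaw–Whiteman [21] obtained long-time estimates free of the Gronwall factor. To our knowledge, the true growth in the presence of constraints or friction has not been determined.

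In this paper we determine it for problems of the form
$$Az+k*z+\partial\psi(z)\ni f\quad\text{on }[0,T]$$
in a separable Hilbert space. Here $A$ is strongly monotone and Lipschitz, and $k$ is a scalar completely positive kernel, for instance a completely monotone one. The function $\psi$ is the indicator function of a closed convex set $P$ (a constraint) or its support function (friction). We compare the two gap functions with the squared residual of the inclusion. In each case we seek the best constant, uniform in $f$, that bounds the maximal error by the square root of the maximal gap. When $K=K(T)=\int_0^Tk\,dt\to\infty$, the orders are as follows.

| The set $P$ | Residual | Regularized gap | $\mathcal D$-gap |
|---|---|---|---|
| affine | bounded | bounded | bounded |
| polyhedral, not affine | bounded | $\sqrt K$ | $K$ |
| not polyhedral | $\sqrt K$, attained along a sequence | $\sqrt K$ | $K$ |

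Each row holds for every set of the given type, every $A$ and every $k$. Thus the two gap functions behave differently in the presence of memory, and neither gives a bound uniform in time unless $P$ is affine. The residual gives such a bound exactly for polyhedral sets. Moreover, if its constant is $o(\sqrt K)$, then it is bounded.

The polyhedral bound has predecessors. The play operator and the Skorokhod map with normal reflection on a polyhedron are Lipschitz in the uniform norm [8, 14, 15], and we adapt a Lyapunov function from that theory. Related boundedness theorems for products of projections are due to Meshulam [17] and Bauschke–Tung [3, 4]. In the opposite direction, the Lipschitz property of the play operator is known to fail for a disc (see [15]), and Krejčí [16] found a necessary condition for local Lipschitz continuity in $W^{1,1}$. We are not aware of a converse in the uniform norm for arbitrary closed convex sets. The main difficulty is that in infinite dimensions such a set may have no interior points, no smooth boundary points and no extreme points. Lemma 3.9 and Theorem 3.10 overcome it.

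Section 2 states the problem and the hypotheses and proves a convexity inequality for the memory term. Section 3 contains the upper bounds, then the matching lower bounds, and finally applications to the play operator and to frictional contact. Section 4 summarizes the results and their limitations.

## 2. Preliminaries and formulations

Let $E$ be a real separable Hilbert space and $\mathbb T=[0,T]$. The norm of $L^\infty(\mathbb T;E)$ is $\|\cdot\|_\infty$, and $(k*z)(s)=\int_0^sk(s-t)z(t)\,dt$. The closed linear span of $X\subset E$ is $[X]$.

For a nonempty closed convex set $P$, we write $I_P$ for its indicator function, $\sigma_P$ for its support function and $\operatorname{pr}_P$ for the projection onto it. Its closed tangent cone and its normal cone at $p$ are $T_P(p)$ and $N_P(p)$. The graph of $N_P=\partial I_P$ is
$$G_P=\{(\operatorname{pr}_Px,\ x-\operatorname{pr}_Px):x\in E\},$$
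and interchanging the two components gives the graph of $\partial\sigma_P$. By Zarantonello [25],
$$\operatorname{pr}_P(p+\varepsilon x)=p+\varepsilon\operatorname{pr}_{T_P(p)}x+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0,\qquad p\in P,\ x\in E.\tag{2.1}$$
A closed convex cone $C$ has polar $C^\circ$ and lineality space $\operatorname{lin}C=C\cap(-C)=(C^\circ)^\perp$. It is *pointed* if $\operatorname{lin}C=\{0\}$. Other standard facts of convex analysis can be found in [2].

**Definition 2.1.** A nonempty set is *polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces. A function is *polyhedral* if it is the sum of the indicator function of a polyhedral set and a maximum of finitely many continuous affine functions.

A polyhedral set $P$ is the sum of a closed affine subspace and a finite-dimensional polyhedron. Hence $\sigma_P$ is a polyhedral function, by [20, Theorem 19.2].

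**Problem 2.2.** Given $f\in L^\infty(\mathbb T;E)$, find $z\in L^\infty(\mathbb T;E)$ such that, for a.e. $s\in\mathbb T$, we have $z(s)\in\operatorname{dom}\psi$ and
$$\langle Az(s)+(k*z)(s)-f(s),\,v-z(s)\rangle+\psi(v)-\psi(z(s))\ge0\quad\text{for all }v\in E.$$

The following hypotheses are in force throughout.

$\underline{\mathfrak a(A)}$: There are $m,L>0$ such that $A\colon E\to E$ satisfies, for all $u,v\in E$,
$$\langle Au-Av,u-v\rangle\ge m\|u-v\|^2,\qquad\|Au-Av\|\le L\|u-v\|.$$

$\underline{\mathfrak a(\psi)}$: $\psi\colon E\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

$\underline{\mathfrak a(k)}$: $k\in L^1_{\rm loc}([0,\infty))$ is nonnegative and completely positive. That is, for each $\lambda>0$, the solution of $r_\lambda+\lambda k*r_\lambda=\lambda k$ satisfies $r_\lambda\ge0$ and $\int_0^\infty r_\lambda\,dt\le1$.

Every locally integrable completely monotone kernel satisfies $\mathfrak a(k)$; see [7] and [11, Chapter 5]. Examples are $k\equiv1$, Prony series with positive coefficients, and $k(t)=t^{-\alpha}$ with $0<\alpha<1$. A memory term $k*Bz$ with $B$ bounded, symmetric and coercive is covered by taking $\langle B\cdot,\cdot\rangle$ as the inner product. Problem 2.2 has the form of [6, Problem 2.4], with $\mathcal H_1z=k*z$ and a convex term that does not depend on the state.

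We write
$$K(s)=\int_0^sk\,dt,\qquad\mathcal Fz=Az+k*z-f,\qquad G=\operatorname{graph}\partial\psi,\qquad\mathcal J=(A+\partial\psi)^{-1}.$$
The map $\mathcal J$ is defined on all of $E$ and is $1/m$-Lipschitz.

**Theorem 2.3.** *Problem 2.2 has a unique solution $z^*$.*

*Proof.* The problem reads $z=\mathcal J(f-k*z)$. The right-hand side is a contraction for the norm $\operatorname{ess\,sup}e^{-\lambda s}\|z(s)\|$ once $\int_0^Te^{-\lambda t}k(t)\,dt<m$. □

The next inequality is of a type familiar for fractional derivatives [1, 24]. It will replace Gronwall's inequality.

**Lemma 2.4.** *Let $\Phi\colon E\to\mathbb R$ be convex and Lipschitz on bounded sets, with directional derivative $\Phi'$. If $e\in L^\infty(\mathbb T;E)$ and $y=k*e$, then*
$$\Phi(y)-\Phi(0)\le k*\Phi'(y;e)\quad\text{on }\mathbb T.$$
*In particular, $\|y\|^2\le2k*\langle y,e\rangle$.*

*Proof.* Put $g=\Phi(y)-\Phi(0)$ and $d_\lambda=\lambda(\Phi(y+e/\lambda)-\Phi(y))$. The resolvent equation gives $y=r_\lambda*(y+e/\lambda)$. Jensen's inequality, with the remaining mass $1-\int_0^sr_\lambda\,dt$ placed at $0$, yields
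$$g-r_\lambda*g\le\lambda^{-1}r_\lambda*d_\lambda.$$
Applying the order-preserving map $h\mapsto h+\lambda k*h$, we obtain $g\le k*d_\lambda$. As $\lambda\to\infty$, the functions $d_\lambda$ remain uniformly bounded and converge pointwise to $\Phi'(y;e)$. □

## 3. Main results

In this section we first prove error bounds for a general $\psi$ and a time-uniform bound for a polyhedral $\psi$. We then show that they are optimal for $\psi=I_P$ and $\psi=\sigma_P$.

Call $z\in L^\infty(\mathbb T;E)$ *feasible* if $z(s)\in\operatorname{dom}\psi$ a.e. Fix $\mu>\eta>0$ and put $\gamma=\frac1{2\eta}-\frac1{2\mu}$.

**Definition 3.1.** For feasible $z$, the regularized gap function, the $\mathcal D$-gap function and the squared residual are
$$\Pi_\mu(s,z)=\sup_{v\in E}\Big(\langle\mathcal Fz(s),z(s)-v\rangle+\psi(z(s))-\psi(v)-\frac1{2\mu}\|v-z(s)\|^2\Big),$$
$$\mho(s,z)=\Pi_\mu(s,z)-\Pi_\eta(s,z),\qquad\mathcal R(s,z)=\operatorname{dist}\big(0,\mathcal Fz(s)+\partial\psi(z(s))\big)^2.$$
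For $\mathbf n\in\{\mathcal R,\Pi_\mu,\mho\}$, let $\Lambda_{\mathbf n}(T)$ be the least constant such that
$$\|z-z^*\|_\infty\le\Lambda_{\mathbf n}(T)\,\|\mathbf n(\cdot,z)\|_\infty^{1/2}$$
for all $f\in L^\infty(\mathbb T;E)$ and all feasible $z$ for which $\mathbf n(\cdot,z)$ is essentially bounded.

The supremum in $\Pi_\mu$ is attained at $v_\mu=(\mathrm{Id}+\mu\partial\psi)^{-1}(z-\mu\mathcal Fz)$. Where $\mathcal R$ is finite, the element $\delta$ of least norm in $\mathcal Fz+\partial\psi(z)$ equals $\lim_{\mu\downarrow0}(z-v_\mu)/\mu$, so it is measurable. The function $z$ then solves Problem 2.2 with load $f+\delta$. Consequently, $\Lambda_{\mathcal R}(T)$ is also the Lipschitz constant of the solution map $f\mapsto z^*$ on $L^\infty(\mathbb T;E)$.

**Lemma 3.2.** *Let $z$ be feasible. At a.e. time, for every $(x,\nu)\in G$,*
$$\gamma\|z-v_\eta\|^2\le\mho\le\gamma\big(2\|z-x\|+\mu\|\mathcal Fz+\nu\|\big)^2,\tag{3.1}$$
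$$\Pi_\mu\le\psi(z)-\psi(x)-\langle\nu,z-x\rangle+\frac\mu2\|\mathcal Fz+\nu\|^2.\tag{3.2}$$
*In particular, $0\le\mho\le\Pi_\mu\le\frac\mu2\mathcal R$.*

*Proof.* Testing $\Pi_\mu$ with $v_\eta$ and $\Pi_\eta$ with $v_\mu$ gives the usual bounds $\gamma\|z-v_\eta\|^2\le\mho\le\gamma\|z-v_\mu\|^2$. Since $x=(\mathrm{Id}+\mu\partial\psi)^{-1}(x+\mu\nu)$, we have $\|v_\mu-x\|\le\|z-x\|+\mu\|\mathcal Fz+\nu\|$. This proves (3.1).

For (3.2), insert $\psi(v)\ge\psi(x)+\langle\nu,v-x\rangle$ in the definition of $\Pi_\mu$ and maximize over $v$. The last assertion follows from $\Pi_\eta\ge0$ and from (3.2) with $x=z$. □

**Theorem 3.3.** *Put $\tau=\min\{1,\mu m\}$ and $\ell=L+1/\eta$. For every feasible $z$ and a.e. $s\in\mathbb T$,*
$$\|z(s)-z^*(s)\|\le\frac1m\sqrt{\mathcal R(s,z)}+\frac1m\sqrt{\frac{(k*\mathcal R(\cdot,z))(s)}{2m}},\tag{3.3}$$
$$\|z(s)-z^*(s)\|\le\sqrt{\frac{2\Pi_\mu(s,z)}{m\tau}}+\frac2m\sqrt{\frac{2(k*\Pi_\mu(\cdot,z))(s)}\tau},\tag{3.4}$$
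$$\|z(s)-z^*(s)\|\le\frac1{m\sqrt\gamma}\Big(m+\ell+\ell\sqrt{\frac{K(T)}{2m}}+2K(T)\Big)\|\mho(\cdot,z)\|_\infty^{1/2}.\tag{3.5}$$

*Proof.* Let $e=z-z^*$ and $y=k*e$. Monotonicity gives $m\|e\|^2+\langle y,e\rangle\le\sqrt{\mathcal R}\,\|e\|$. Hence $m\|e\|\le\sqrt{\mathcal R}+\|y\|$ and $\langle y,e\rangle\le\mathcal R/(4m)$. Now (3.3) follows from Lemma 2.4.

Next, test $\Pi_\mu$ with $v=z-\tau e$. By the convexity of $\psi$ and the inequality satisfied by $z^*$,
$$\frac{\Pi_\mu}\tau\ge\langle\mathcal Fz-\mathcal Fz^*,e\rangle-\frac\tau{2\mu}\|e\|^2\ge\frac m2\|e\|^2+\langle y,e\rangle.$$
Thus $\|y\|^2\le\frac2\tau k*\Pi_\mu$ and $\|e\|\le\frac2m\|y\|+\sqrt{2\Pi_\mu/(m\tau)}$, which gives (3.4).

Finally, let $\rho=(\|\mho\|_\infty/\gamma)^{1/2}$ and $e_0=v_\eta-z^*$. By (3.1), $\|e-e_0\|\le\rho$. Since $(z-v_\eta)/\eta-\mathcal Fz\in\partial\psi(v_\eta)$, monotonicity gives
$$m\|e_0\|^2+\langle y,e_0\rangle\le\ell\rho\|e_0\|.$$
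Therefore $\|e\|\le\rho+(\ell\rho+\|y\|)/m$ and $\langle y,e\rangle\le\ell^2\rho^2/(4m)+\rho\|y\|$. By Lemma 2.4,
$$\|y\|_\infty^2\le K(T)\Big(\frac{\ell^2\rho^2}{2m}+2\rho\|y\|_\infty\Big).$$
Hence $\|y\|_\infty\le\rho\big(2K(T)+\ell\sqrt{K(T)/(2m)}\big)$, and (3.5) follows. □

No relation between $m$ and $L$ is needed here, whereas the condition $\mathbf c_0>0$ of [6] requires $L<2m$. If $k$ is integrable, all three bounds are uniform in time. For polyhedral $\psi$, the residual gives a uniform bound for every kernel.

**Theorem 3.4.** *Let $\psi$ be polyhedral. There is a constant $C_0$, depending only on $\psi$ and $L/m$, such that for all $k$, $T$, $f$ and all feasible $z$,*
$$\|k*(z-z^*)\|_\infty\le C_0\|\mathcal R(\cdot,z)\|_\infty^{1/2},\qquad\|z-z^*\|_\infty\le\frac{1+C_0}m\|\mathcal R(\cdot,z)\|_\infty^{1/2}.$$

*Proof. Step 1: a finite family of subspaces.* Write
$$\psi=I_P+\max_j(\langle l_j,\cdot\rangle+\beta_j),\qquad P=\{x\in x_0+M:\langle n_i,x\rangle\le\alpha_i\text{ for all }i\},$$
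where $M$ is a closed subspace. The *pattern* of $x\in P$ consists of its active indices $i$ and $j$. To a pattern we attach the subspace $S$ of all $u\in M$ such that $\langle n_i,u\rangle=0$ for the active $i$ and $\langle l_j,u\rangle$ is the same for all active $j$. For $u\in S$, active $j$ and small $|t|$, we have $\psi(x+tu)=\psi(x)+t\langle l_j,u\rangle$. Hence, if $(x,\nu),(\tilde x,\tilde\nu)\in G$ and $x,\tilde x$ have the same pattern, then
$$x-\tilde x\in S,\qquad\nu-\tilde\nu\in S^\perp.\tag{3.6}$$

Let $\mathcal S$ be the finite family consisting of $\{0\}$ and all sums of these subspaces. Each sum contains a closed subspace of finite codimension in $M$, so it is closed. By the open mapping theorem there is $\kappa\ge1$ such that
$$\|\operatorname{pr}_{W+S}w\|\le\kappa\max\{\|\operatorname{pr}_Ww\|,\|\operatorname{pr}_Sw\|\},\qquad W,S\in\mathcal S,\ w\in E.\tag{3.7}$$
Let $h(W)$ be the greatest number of steps in a strictly increasing chain in $\mathcal S$ from $\{0\}$ to $W$. Fix $\varepsilon>\|\mathcal R\|_\infty^{1/2}$ and put
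$$\vartheta=1+\kappa\Big(1+\frac{2L}m\Big),\qquad b_W=\varepsilon\vartheta^{h(W)},\qquad\Phi(w)=\max_{W\in\mathcal S}\big(\|\operatorname{pr}_{W^\perp}w\|^2+b_W^2\big).$$
With $e=z-z^*$ and $y=k*e$, we shall show that $\Phi'(y;e)\le0$ a.e.

*Step 2: decomposition of $e$.* Fix a time, and put $g=f-k*z^*$ and $\xi=\delta-y$, where $\|\delta\|\le\varepsilon$. The Lipschitz path $x(\theta)=\mathcal J(g+\theta\xi)$, $0\le\theta\le1$, joins $z^*$ to $z$. Thus $e=\int_0^1x'(\theta)\,d\theta$.

For a.e. $\theta$, both $x$ and $a=Ax$ are differentiable at $\theta$, and $\theta$ is a limit of other parameters with the same pattern. Let $S$ be the subspace of that pattern. By (3.6), $x'\in S$ and $\xi-a'\in S^\perp$. Hypothesis $\mathfrak a(A)$ now gives
$$\langle y,x'\rangle\le\varepsilon\|x'\|-m\|x'\|^2,\qquad L\|x'\|\ge\|\operatorname{pr}_Sy\|-\varepsilon.\tag{3.8}$$

*Step 3: the sign of $\Phi'$.* Let $W$ attain the maximum in $\Phi(y)$. We claim that $\langle\operatorname{pr}_{W^\perp}y,x'\rangle\le0$. This is clear if $S\subset W$.

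Otherwise $b_{W+S}\ge\vartheta b_W$. Comparing $W$ with $\{0\}$ and with $W+S$ in the maximum, we get
$$\|\operatorname{pr}_Wy\|\le b_W,\qquad\|\operatorname{pr}_{W+S}y\|\ge(\vartheta-1)b_W.$$
By (3.7), $\|\operatorname{pr}_Sy\|\ge(1+2L/m)b_W$. Since $\varepsilon\le b_W$, (3.8) gives $m\|x'\|\ge2b_W$ and then
$$\langle\operatorname{pr}_{W^\perp}y,x'\rangle\le(\varepsilon+b_W-m\|x'\|)\|x'\|\le0.$$

The maximizers $W$ do not depend on $\theta$, so integration gives $\Phi'(y;e)\le0$. By Lemma 2.4, $\|y\|^2\le\Phi(y)\le\Phi(0)=C_0^2\varepsilon^2$, where $C_0=\vartheta^{\max h}$. Finally, $m\|e\|\le\varepsilon+\|y\|$. □

The residual can also be used without constraints, through Robinson's normal map [19]. For any $x\in L^\infty(\mathbb T;E)$, the function $z=(\mathrm{Id}+\partial\psi)^{-1}x$ is feasible and satisfies $\mathcal R\le\|\mathcal Fz+x-z\|^2$.

We turn to lower bounds. From now on we assume the following.

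$\underline{\mathfrak a(P)}$: $\psi=I_P$ or $\psi=\sigma_P$, where $P\subset E$ is nonempty, closed and convex.

The load is at our disposal, so any step function with values in $G$ can be made a solution together with its multiplier. The next definition records the small differences that two such functions can have.

**Definition 3.5.** Let $\mathcal G$ be the closed cone of all $\omega\in E\times E$ such that $\operatorname{dist}(\varepsilon\omega,G-G)=o(\varepsilon)$ as $\varepsilon\downarrow0$. A closed convex cone $C$ is *visible* if $G_C-G_C\subset\mathcal G$. In particular, a closed subspace $S$ is visible if $S\times S^\perp\subset\mathcal G$.

**Lemma 3.6.**

(a) *For $p\in P$, the cone $T_P(p)$ is visible if $\psi=I_P$, and $N_P(p)$ is visible if $\psi=\sigma_P$.*

(b) *If $C$ is visible, so are $[C]$, $\operatorname{lin}C$ and $C\cap n^\perp$ for every $n\in C^\circ$.*

(c) *$(u,0)\in\mathcal G$ for every $u\in[\operatorname{dom}\psi-\operatorname{dom}\psi]$.*

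*Proof.* (a) By (2.1), $\operatorname{dist}((p,0)+\varepsilon\omega,G_P)=o(\varepsilon)$ for every $\omega\in G_{T_P(p)}$. Taking differences proves the first assertion. Interchanging the components proves the second.

(b) The cone of Definition 3.5 formed for the function $I_C=\sigma_{C^\circ}$ is the closure of $G_C-G_C$, so it lies in $\mathcal G$. Applying (a) to this function, we see that $T_C(a)$ for $a\in C$ and $N_{C^\circ}(n)=C\cap n^\perp$ for $n\in C^\circ$ are visible. If $(a_i)$ is dense in the unit ball of $C$ and $a=\sum2^{-i}a_i$, then $T_C(a)=[C]$. The same construction in $C^\circ$ gives $n$ with $C\cap n^\perp=\operatorname{lin}C$.

(c) Since $\operatorname{dom}\partial\psi$ is dense in the convex set $\operatorname{dom}\psi$, it suffices to treat $u=x_1-x_0$ with $(x_0,\nu_0),(x_1,\nu_1)\in G$. If $\psi=I_P$, use the points $(x_0+\varepsilon u,0)$ and $(x_0,0)$ of $G$.

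If $\psi=\sigma_P$, then $x_i\in N_P(\nu_i)$. Fix $\varepsilon>0$. For $q\in\mathbb N$ and $0\le j\le q$, put
$$\Delta=\varepsilon u+\frac{\nu_1-\nu_0}q,\qquad\xi_j=\nu_0+q\varepsilon x_0+j\Delta,\qquad p_j=\operatorname{pr}_P\xi_j.$$
Then $p_0=\nu_0$, $p_q=\nu_1$ and $(\xi_j-p_j,p_j)\in G$. Firm nonexpansiveness of the projection gives
$$\sum_j\|p_{j+1}-p_j\|^2\le\langle\Delta,\nu_1-\nu_0\rangle,$$
which is bounded in $q$. So $\min_j\|p_{j+1}-p_j\|\to0$ as $q\to\infty$, and $(\varepsilon u,0)$ lies in the closure of $G-G$. □

An error stored in the memory can be converted into an error in $z$ by changing the load at the last moment.

**Lemma 3.7.** *Fix $T$, $\mathbf n\in\{\mathcal R,\Pi_\mu,\mho\}$, $y\in E$ and $b>0$. Suppose that for each small $\varepsilon>0$ there are a load with solution $z^*$ and a feasible $z$ such that*
$$\|\mathbf n(\cdot,z)\|_\infty^{1/2}\le b\varepsilon+o(\varepsilon),\qquad Y:=(k*(z-z^*))(T)=\varepsilon y+o(\varepsilon).$$
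*Then $\Lambda_{\mathbf n}(T)\ge\|y\|/(2Lb)$.*

*Proof.* We may assume $y\ne0$. Since $y\in[\operatorname{dom}\psi-\operatorname{dom}\psi]$, Lemma 3.6(c) gives $(x^*,\nu^*),(x_1,\nu_1)\in G$ with
$$x_1-x^*=-Y/L+o(\varepsilon),\qquad\nu_1-\nu^*=o(\varepsilon).$$
Put $x=\mathcal J(Ax^*+\nu^*-Y)$ and $\nu=Ax^*+\nu^*-Y-Ax$. Then $\nu\in\partial\psi(x)$ and $x-x^*=O(\varepsilon)$. The inequality $\langle\nu-\nu_1,x-x_1\rangle\ge0$ becomes
$$\langle Y+Ax-Ax^*,\ x-x^*+Y/L\rangle\le o(\varepsilon^2).$$
Hence $\|Y\|^2/L\le2\|Y\|\|x-x^*\|+o(\varepsilon^2)$, that is, $\|x-x^*\|\ge\varepsilon\|y\|/(2L)-o(\varepsilon)$.

On $(T-h,T]$, replace $z$ by $x$, $z^*$ by $x^*$, and $f$ by $Ax^*+\nu^*+k*z^*$. The new $z^*$ solves the new problem, and nothing changes before time $T-h$. On the last interval, $\mathcal Fz+\nu=k*(z-z^*)-Y$, which for fixed $\varepsilon$ tends to $0$ uniformly as $h\to0$. By Lemma 3.2, so does $\mathbf n$. Let $h\to0$ and then $\varepsilon\to0$. □

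**Theorem 3.8.** *Assume $\mathfrak a(P)$. If $P$ is affine, then $\Lambda_{\Pi_\mu}$ and $\Lambda_\mho$ are bounded independently of $T$ and $k$. Otherwise, for every $T>0$,*
$$\Lambda_{\Pi_\mu}(T)\ge\frac{K(T)}{2L\sqrt{K(T)+\mu L^2/2}},\qquad\Lambda_\mho(T)\ge\frac{K(T)}{2L\sqrt\gamma\,(2+\mu L)}.$$
*In that case, for $K(T)\ge1$, the ratios $\Lambda_{\Pi_\mu}(T)/\sqrt{K(T)}$ and $\Lambda_\mho(T)/K(T)$ lie between positive constants depending only on $m,L,\mu,\eta$.*

*Proof.* If $P$ is affine, direct maximization gives $\Pi_\mu=\frac\mu2\mathcal R$ and $\mho=\frac{\mu-\eta}2\mathcal R$, so Theorem 3.4 applies.

Otherwise, let $p$ be the projection onto $P$ of a point of its closed affine hull that is not in $P$. Then $C=T_P(p)$ is not a subspace. We claim that $C\cap(-C^\circ)$ contains a unit vector $w$; in finite dimensions this is due to Gaddum [10]. If it does not, then $C-C^\circ$ has trivial polar and is dense. For $c\in C$, write $-c=\lim(c_i-n_i)$ with $c_i\in C$ and $n_i\in C^\circ$. Then $\|n_i\|^2\le\langle n_i,n_i-c-c_i\rangle$, so $n_i\to0$ and $-c\in C$. This would make $C$ a subspace.

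Define the following objects.

- If $\psi=I_P$: $a=w$, $(x_0,\nu_0)=(p,0)$, $x_\varepsilon=\operatorname{pr}_P(p+\varepsilon a)$ and $\nu(s)=-\varepsilon K(s)a$.
- If $\psi=\sigma_P$: $a=-w$, $(x_0,\nu_0)=(0,p)$, $x_\varepsilon=\varepsilon a$ and $\nu(s)=\operatorname{pr}_P(p-\varepsilon K(s)a)$.

In both cases $\nu_0,\nu(s)\in\partial\psi(x_0)$ and $\psi(x_\varepsilon)-\psi(x_0)=\langle\nu_0,x_\varepsilon-x_0\rangle$. By (2.1), uniformly on $\mathbb T$,
$$x_\varepsilon-x_0=\varepsilon a+o(\varepsilon),\qquad\nu(s)-\nu_0=-\varepsilon K(s)a+o(\varepsilon).$$
Take $f(s)=Ax_0+K(s)x_0+\nu_0$, so that $z^*\equiv x_0$, and let $z\equiv x_\varepsilon$. Then $\|\mathcal Fz+\nu\|\le L\varepsilon+o(\varepsilon)$. Lemma 3.2, applied with $(x_0,\nu(s))$, gives
$$\Pi_\mu\le\big(K(T)+\mu L^2/2+o(1)\big)\varepsilon^2,\qquad\mho\le\big(\gamma(2+\mu L)^2+o(1)\big)\varepsilon^2.$$
Lemma 3.7 with $y=K(T)a$ proves the lower bounds. The upper bounds are (3.4) and (3.5). □

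It remains to prove the converse of Theorem 3.4. Call a family of closed subspaces *$\kappa$-regular* if all its finite subfamilies satisfy
$$\|\operatorname{pr}_{[S_1\cup\dots\cup S_N]}w\|\le\kappa\max_j\|\operatorname{pr}_{S_j}w\|\quad\text{for all }w.\tag{3.9}$$
This is a uniform version of the regularity used in [4]. By a passage to the limit, (3.9) extends to infinite subfamilies, with a supremum on the right.

An *exposed face* of a closed convex cone $F$ is a set $F\cap n^\perp$ with $n\in F^\circ$. An *iterated face* is obtained by finitely many such operations, possibly none.

**Lemma 3.9.**

(a) *A $\kappa$-regular family contains at most $\kappa^2$ linearly independent lines.*

(b) *Let $C$ be a pointed closed convex cone in a Hilbert space. Suppose that the closed spans of its iterated faces form a $\kappa$-regular family. Then $[C]$ is spanned by one-dimensional iterated faces, and $\dim[C]\le\kappa^2$.*

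*Proof. Step 1: almost biorthogonal systems.* An *$(N,\varepsilon)$-system* consists of members $S_1,\dots,S_N$ of the family and vectors $w_1,\dots,w_N$ such that
$$\|\operatorname{pr}_{S_j}w_j\|=1,\qquad\|\operatorname{pr}_{S_i}w_j\|\le\varepsilon\quad(i\ne j).$$
Given such a system, choose signs so that $u=\sum\pm\operatorname{pr}_{S_j}w_j$ has norm at most $\sqrt N$. Let $w=\sum\pm w_j$ with the same signs. Then $\langle w,u\rangle\ge N-N^2\varepsilon$ and $\|\operatorname{pr}_{S_j}w\|\le1+N\varepsilon$. By (3.9),
$$N-N^2\varepsilon\le\kappa\sqrt N(1+N\varepsilon).$$
Thus, if $(N,\varepsilon)$-systems exist for every $\varepsilon>0$, then $N\le\kappa^2$. Independent lines together with a biorthogonal family of vectors form an $(N,0)$-system, which proves (a).

*Step 2: tilting a face.* Let $F$ be a pointed closed convex cone, and let $n\in F^\circ$ not vanish identically on $F$. We claim that, for any vectors $w_1,\dots,w_N$ and any $\varepsilon>0$, there are an iterated face $F'$ of $F$ and numbers $\lambda_j$ such that
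$$\operatorname{pr}_{[F']}n\ne0,\qquad\|\operatorname{pr}_{[F']}(w_j+\lambda_jn)\|\le\varepsilon\quad(1\le j\le N).\tag{3.10}$$

First consider a single $w\in F^\circ$. The continuous function $a(\lambda)=\operatorname{pr}_F(w+\lambda n)$ vanishes at $\lambda=0$. It is unbounded as $\lambda\to-\infty$, because $\operatorname{pr}_F(-n)\ne0$. Choose $\lambda$ such that $a=a(\lambda)$ has norm $\varepsilon$. Then $w+\lambda n-a\in F^\circ$, and this vector exposes a face $F'$ containing $a$. Hence $\operatorname{pr}_{[F']}(w+\lambda n)=a$. Moreover,
$$\varepsilon^2=\langle w+\lambda n,a\rangle\le\lambda\langle n,a\rangle,$$
so $n$ does not vanish identically on $F'$.

Since $F^\circ\subset(F')^\circ$, we can repeat this inside $F'$ with another vector of $F^\circ$. Passing to a smaller face preserves the bounds already obtained. This proves (3.10) when all $w_j$ lie in $F^\circ$. The general case follows because $F^\circ-F^\circ$ is dense when $F$ is pointed.

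*Step 3: chains are short.* Let $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_N$ be iterated faces of $C$, with $F_{i-1}=F_i\cap n_i^\perp$ and $n_i\in F_i^\circ$. By induction on $i$, we construct an $(i,\varepsilon)$-system whose subspaces lie in $[F_i]$. For $i=0$, take the empty system.

Given a system for $i-1$, apply Step 2 to $F_i$, $n_i$ and its vectors $w_j$. Replace each $w_j$ by $w_j+\lambda_jn_i$, and add
$$S_i=[F'],\qquad w_i=n_i/\|\operatorname{pr}_{[F']}n_i\|.$$
The vector $n_i$ is orthogonal to $S_1,\dots,S_{i-1}$, so the result is an $(i,\varepsilon)$-system. By Step 1, $N\le\kappa^2$.

*Step 4: proper faces span.* Let $F$ be pointed with $\dim[F]\ge2$, and work in $[F]$. We claim that the proper exposed faces of $F$ have closed span $[F]$. Suppose that $w\ne0$ is orthogonal to all of them. For $x\notin F$, the point $\operatorname{pr}_Fx$ lies in the proper face exposed by $x-\operatorname{pr}_Fx$. By continuity, $w$ is orthogonal to the boundary of $F$.

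Choose $a\in F$ with $\langle w,a\rangle\ne0$, and $b\ne0$ with $\langle w,b\rangle=0$. The line $a+\mathbb Rb$ misses the boundary of $F$, so it lies in $F$. This contradicts pointedness.

By Step 3, repeated passage to proper exposed faces stops after boundedly many steps. Hence $[C]$ is the closed span of its one-dimensional iterated faces, and (a) bounds its dimension. □

**Theorem 3.10.** *Assume $\mathfrak a(P)$. If the visible subspaces form a $\kappa$-regular family for some $\kappa$, then $P$ is polyhedral.*

*Proof. Step 1: the normal cones.* Let $C$ be visible and $Z=\operatorname{lin}C$. The cone $C\cap Z^\perp$ is pointed. By Lemma 3.6(b), $Z+[F]$ is visible for each of its iterated faces $F$. Restricting (3.9) to $w\in Z^\perp$, we see that Lemma 3.9(b) applies to $C\cap Z^\perp$ in the space $Z^\perp$.

Put $M=[P-P]$ and $V_p=[N_P(p)\cap M]$. We have
$$[T_P(p)]=M,\qquad\operatorname{lin}T_P(p)=M\ominus V_p,\qquad\operatorname{lin}N_P(p)=M^\perp.$$
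By Lemma 3.6(a), it follows for both choices of $\psi$ that $\dim V_p\le\kappa^2$ for all $p\in P$.

*Step 2: the space $V=[\bigcup_pV_p]$ is finite-dimensional.* If $\psi=\sigma_P$, each $V_p$ is spanned by vectors $a\in M$ for which $M^\perp+\mathbb Ra$ is visible. Lemma 3.9(a) then gives $\dim V\le\kappa^2$.

Let $\psi=I_P$. The subspaces $M\ominus V_p$ are visible, so for every nonempty $Q\subset P$,
$$\operatorname{dist}\Big(v,\bigcap_{p\in Q}V_p\Big)\le\kappa\sup_{p\in Q}\operatorname{dist}(v,V_p),\qquad v\in M.\tag{3.11}$$
Let $\mathcal B$ be the closure of $\bigcup_p(N_P(p)\cap M)$. It equals the closure of $M\cap\operatorname{dom}\sigma_P$, so it is a convex cone. For $v\in\mathcal B$ and $\varepsilon>0$, put
$$V(v,\varepsilon)=\bigcap\{V_p:\operatorname{dist}(v,V_p)<\varepsilon\}.$$
The intersection is over a nonempty family. These spaces have dimension at most $\kappa^2$ and increase as $\varepsilon$ decreases. So they equal a fixed space $V(v)$ for small $\varepsilon$. By (3.11), $v\in V(v)$.

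Choose $v\in\mathcal B$ with $\dim V(v)$ maximal, and $\varepsilon$ with $V(v,\varepsilon)=V(v)$. If $v'\in\mathcal B$, $t>0$ and $t\|v'\|<\varepsilon/2$, then
$$V(v+tv')\supset V(v+tv',\varepsilon/2)\supset V(v,\varepsilon)=V(v).$$
By maximality these spaces coincide. Hence $v+tv'\in V(v)$, and so $v'\in V(v)$. Thus $V=[\mathcal B]\subset V(v)$.

*Step 3: finitely many normals.* After a translation, $P$ is the intersection of $M$ with half-spaces whose normals lie in $V$. Hence $P=P_0+(M\ominus V)$, where $P_0$ is a closed convex set with nonempty interior in $V$. By [20, Theorem 18.8], $P_0$ is the intersection of its supporting half-spaces at those points where the supporting hyperplane is unique.

Suppose that $P$ is not polyhedral. Then there are infinitely many unit vectors $n\in V$ such that $N_P(p)\cap M=\mathbb R_+n$ for some $p$. By compactness, two of them, $n_1$ and $n_2$, form an arbitrarily small angle $2\theta>0$.

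If $\psi=I_P$, apply (3.9) to the visible subspaces $M\ominus\mathbb Rn_i$ and to $w=n_1+n_2$. If $\psi=\sigma_P$, apply it to $M^\perp+\mathbb Rn_i$ and to $w=n_1-n_2$. In both cases $1\le\kappa\sin\theta$, which is false for small $\theta$. □

The next lemma turns the failure of regularity into a quantitative statement. For closed subspaces $S_1,\dots,S_N$, let $D$ be the convex hull of their closed unit balls. This set is symmetric and weakly compact, and its support function is $\phi(w)=\max_j\|\operatorname{pr}_{S_j}w\|$.

**Lemma 3.11.** *Suppose that a family of closed subspaces is not $\kappa$-regular for any $\kappa$. Then, for arbitrarily large $\beta$, there are members $S_1,\dots,S_N$ and a vector $y$ such that*
$$y\in\beta D,\qquad\phi(y)\le1,\qquad\|y\|\ge\sqrt\beta/6.$$

*Proof.* For any $\rho>0$, there are members $S_j$ and a unit vector $w\in S_1+\dots+S_N$ with $\phi(w)\le\rho$. For $t\ge0$, put $u_t=\operatorname{pr}_{tD}w$, $v_t=w-u_t$ and $d(t)=\|v_t\|$. The function $d$ is continuous and nonincreasing, vanishes for large $t$, and satisfies $1-t\rho\le d(t)\le1$. Since $\langle v_t,u_t\rangle=t\phi(v_t)$ and $\langle v_t,u_{t/2}\rangle\le\frac t2\phi(v_t)$,
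$$\frac t2\phi(v_t)\le\langle v_t,v_{t/2}-v_t\rangle\le\frac14d(t/2)^2.\tag{3.12}$$

Now let $t$ be the least number with $d(2t)\le d(t)/2$, and put $d_0=d(t)$. Then $t\ge1/(4\rho)$. By minimality, $d(t/2)<2d_0$, so $d_0>0$. The vector $u=u_{2t}-u_t=v_t-v_{2t}$ lies in $3tD$ and has norm at least $d_0/2$. By (3.12),
$$\phi(u)\le\frac{2d_0^2}t+\frac{d_0^2}{4t}\le\frac{3d_0^2}t.$$
Take $y=tu/(3d_0^2)$ and $\beta=(t/d_0)^2\ge(4\rho)^{-2}$. □

We can now prove the principal result.

**Theorem 3.12.** *Assume $\mathfrak a(A)$, $\mathfrak a(k)$, $\mathfrak a(P)$ and $\int_0^\infty k\,dt=\infty$. If $P$ is polyhedral, then $\Lambda_{\mathcal R}(T)$ is bounded independently of $T$ and $k$. If $P$ is not polyhedral, then*
$$\frac1{24L^{3/2}}\le\limsup_{T\to\infty}\frac{\Lambda_{\mathcal R}(T)}{\sqrt{K(T)}}\le\frac1{\sqrt2\,m^{3/2}}.$$

*Proof.* By Theorems 3.3 and 3.4, only the lower bound remains. By Theorem 3.10, Lemma 3.11 applies to the visible subspaces. Take $\beta$, $S_j$ and $y$ from that lemma, and choose $T$ with $K(T)=L\beta$. Then
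$$y=K(T)\sum_{j=1}^N\alpha_je_j,\qquad e_j\in S_j,\quad\|e_j\|\le\frac1L,\quad\alpha_j\ge0,\quad\sum_j\alpha_j=1.$$

Divide $\mathbb T$ into $q$ equal intervals, and divide each of them into $N$ pieces in the proportions $\alpha_j$. On the $j$th piece of the interval with left endpoint $s_i$, set
$$e^q=e_j,\qquad n^q=-\frac{K(s_i)}{K(T)}\operatorname{pr}_{S_j^\perp}y.$$
The functions $e^q$ take values in a fixed finite set and converge weakly$^*$ to $y/K(T)$. The functions $k*e^q$ are equicontinuous, so they converge uniformly to $K(\cdot)y/K(T)$. Since $\|\operatorname{pr}_{S_j}y\|\le1$,
$$\limsup_{q\to\infty}\|k*e^q+n^q\|_\infty\le1.$$

For fixed $q$, the pair $(e^q,n^q)$ takes finitely many values, each in some $S_j\times S_j^\perp\subset\mathcal G$. Hence there are step functions $(z,\nu)$ and $(z^*,\nu^*)$ with values in $G$ whose difference is $\varepsilon(e^q,n^q)+o(\varepsilon)$, uniformly on $\mathbb T$. Letting $q\to\infty$ sufficiently slowly as $\varepsilon\to0$, we obtain $\|z-z^*\|_\infty\le\varepsilon/L+o(\varepsilon)$ and
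$$\|k*(z-z^*)+\nu-\nu^*\|_\infty\le\varepsilon+o(\varepsilon),\qquad(k*(z-z^*))(T)=\varepsilon y+o(\varepsilon).\tag{3.13}$$

The function $z^*$ solves Problem 2.2 with $f=Az^*+k*z^*+\nu^*$. For this load,
$$\sqrt{\mathcal R(\cdot,z)}\le\|Az-Az^*+k*(z-z^*)+\nu-\nu^*\|\le2\varepsilon+o(\varepsilon).$$
Lemma 3.7 gives
$$\Lambda_{\mathcal R}(T)\ge\frac{\|y\|}{4L}\ge\frac{\sqrt{K(T)}}{24L^{3/2}}.$$
Since $\beta$ can be arbitrarily large, so can $T$. □

For a Lipschitz function $w\colon[0,1]\to E$ with $w(0)\in P$, the *play operator* [14, 15] returns the unique Lipschitz function $u=\mathcal Pw$ such that
$$u(0)=0,\qquad w-u\in P,\qquad\dot u\in N_P(w-u)\quad\text{a.e.}$$
This is Moreau's sweeping process for the moving set $w(s)-P$.

**Corollary 3.13.** *Let $P$ be a nonempty closed convex subset of a separable Hilbert space. Then $\mathcal P$ is Lipschitz for the uniform norm if and only if $P$ is polyhedral.*

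*Proof.* Take $k\equiv1$ and $\psi=\sigma_P$. For $\alpha>0$, the function $z=\dot u$ solves Problem 2.2 with $A=\alpha\,\mathrm{Id}$ and $f=w+\alpha\dot u$. If $P$ is polyhedral, the first estimate of Theorem 3.4 holds with $C_0$ independent of $\alpha$. Letting $\alpha\to0$ recovers the classical bound $\|\mathcal Pw-\mathcal Pw^*\|_\infty\le C_0\|w-w^*\|_\infty$.

If $P$ is not polyhedral, take the step functions in (3.13) with $A=\mathrm{Id}$. Put $u=1*z$ and $w=u+\nu$, and define $u^*$ and $w^*$ likewise. At each jump time, insert an interval on which $u$ and $u^*$ are constant while $\nu$ and $\nu^*$ move linearly in $P$ between their one-sided limits. After rescaling time to $[0,1]$, we have $u=\mathcal Pw$ and $u^*=\mathcal Pw^*$. By (3.13),
$$\|w-w^*\|_\infty\le\varepsilon+o(\varepsilon),\qquad\|u-u^*\|_\infty\ge\varepsilon\|y\|-o(\varepsilon),$$
and $\|y\|$ can be arbitrarily large. □

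**Example 3.14.** Consider a Kelvin–Voigt body in $\mathbb R^d$, $d=2,3$, that is clamped on part of its boundary. On a flat, relatively open part $\Gamma$, it is in bilateral contact with Tresca friction of constant bound $g>0$. With the elastic energy as inner product, the quasistatic problem for the velocity is Problem 2.2 with $k\equiv1$ and $\psi(v)=g\int_\Gamma|v_\tau|\,d\Gamma$, where $v_\tau$ is the tangential trace.

This continuous seminorm is a support function. It is not polyhedral, because its kernel has infinite codimension. Hence the best constants for $\Pi_\mu$ and $\mho$ have orders $\sqrt T$ and $T$, and the Lipschitz constant of the solution map has order $\sqrt T$ along a sequence of horizons.

Now fix a finite element space with at least one free contact node, and use a nodal quadrature $\psi(v)=\sum_ig_i|v_\tau(x_i)|$ with $g_i>0$. This function is polyhedral for $d=2$ but not for $d=3$. So the plane discrete model is Lipschitz stable uniformly in time, with a constant that may depend on the mesh, while the three-dimensional one is not.

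## 4. Conclusions

We have determined the long-time growth of three error bounds for Problem 2.2 when $\psi$ is the indicator or support function of a closed convex set $P$ and the kernel is not integrable. Unless $P$ is affine, the regularized gap function loses a factor of order $\sqrt{K(T)}$ and the $\mathcal D$-gap function a factor of order $K(T)$ (Theorems 3.3 and 3.8). The residual gives a time-uniform bound exactly when $P$ is polyhedral, and otherwise loses a factor of order $\sqrt{K(T)}$ along a sequence of horizons (Theorem 3.12). The same geometry characterizes the sets whose play operator is Lipschitz in the uniform norm (Corollary 3.13).

The lower bounds concern constants that are uniform over all loads, and the loads used to prove them depend on $T$. Three questions are not treated here: (i) operator-valued kernels that are not scalar multiples of one operator; (ii) friction bounds that depend on the state or its history; (iii) the dependence of the constant in Theorem 3.4 on the mesh in Example 3.14.
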